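# A sharp lower bound for the remainder in the Abelian theorem for the Laplace transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a density with upper tail $\exp(-g+o(1/g))$, where $g$ is superlinear, of class $C^2$, and $g''>0$. Unless $g''$ is slowly varying, the relative error in Laplace's formula for its moment generating function is at least of order $1/g$ along a sequence, and we find the best constants. When $gg''/g'^2$ has a positive limit, we also characterize the densities whose error is $O(1/g)$. In the exceptional case we construct non-Gaussian tails for which the formula is exact for all large values of the parameter.

## 1. Introduction

Let $p$ be a probability density on $\mathbb R$ with upper tail $\exp(-(g-q))$, where $g$ is convex and superlinear and $q$ is small. Its moment generating function is
$$\Phi(t):=\int e^{tx}p(x)\,dx .$$
Put $K(x,t):=tx-g(x)$, let $\hat x$ maximize $K(\cdot,t)$, and let $\hat\sigma^2:=1/g''(\hat x)$. The Abelian theorem of Biret, Broniatowski and Cao [6, Theorem 2] states that
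$$R(t):=\frac{\Phi(t)}{\sqrt{2\pi}\,\hat\sigma\,e^{K(\hat x,t)}}\longrightarrow 1\qquad(t\to\infty)\tag{1.1}$$
when $g$ is four times differentiable and $g'$ varies regularly or rapidly in a smooth way. Closely related results, with applications to convolution tails and exponential families, are in [2], [3] and [8].

This paper determines how far (1.1) can be improved. We assume only that $g$ is superlinear and $C^2$, that $g''>0$, and that $q=o(1/g)$. The normalized remainder
$$\Delta(t):=g(\hat x)\,(R(t)-1)$$
is then shown to have its lower and upper limits on either side of those of an explicit function of $gg''/g'^2$. Consequently the remainder can be $o(1/g)$ only if $g''$ is slowly varying. Moreover, convergence of $\Delta$ to a finite limit forces the regular or rapid variation of $g'$ that is assumed in [6].

## 2. Notation and hypotheses

The following hypothesis is in force throughout.

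**(H)** For $x\ge x_0$ we have $p(x)=\exp(-(g(x)-q(x)))$. Here $g\in C^2[x_0,\infty)$, $g''>0$ and $g(x)/x\to\infty$. The function $q$ is bounded and measurable, and $q=o(1/g)$ at infinity.

Nothing is assumed about $p$ on $(-\infty,x_0)$. Set $h:=g'$ and $\psi:=h^{-1}$, so that $\hat x=\psi(t)$ and $\hat\sigma^2=\psi'(t)$. Set $G(t):=g(\psi(t))$. Enlarging $x_0$, we may take $g>1$ and $h>0$. The class of regularly varying functions of index $\alpha$ is written $RV(\alpha)$; see [5].

Define
$$\kappa(x):=\frac{g(x)g''(x)}{g'(x)^2},\qquad \kappa_*:=\liminf_{x\to\infty}\kappa(x),\qquad \kappa^*:=\limsup_{x\to\infty}\kappa(x).$$
Differentiation gives
$$\Big(\frac gh\Big)'=1-\kappa,\qquad \frac{d\log h}{d\log g}=\kappa,\qquad t^2\psi'(t)=\frac{G(t)}{\kappa(\hat x)}.\tag{2.1}$$
Since $g/h>0$, the first identity shows that $\kappa_*\le1$. If $\kappa\to\kappa_0>0$, the other two show that $G\in RV(1/\kappa_0)$ and $\psi'\in RV(1/\kappa_0-2)$.

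The bounds are expressed through
$$S(\kappa):=\frac{(2\kappa-1)(\kappa+1)}{24\,\kappa},\qquad S(0):=-\infty,\quad S(\infty):=+\infty .$$
This function is strictly increasing, with $S(1/2)=0$, $S'(1/2)=1/4$ and $S(1)=1/12$.

We recall the two cases of [6], leaving out the conditions imposed there on $\epsilon'$ and $\epsilon''$.

**Case 1 (regular variation).** Here $h(x)=cx^\beta\exp\int^x\epsilon(u)\,du/u$, with $\beta>0$ and $\epsilon\to0$. By Karamata's theorem $\kappa\to\kappa_0=\beta/(\beta+1)$, and
$$S(\kappa_0)=\frac{(\beta-1)(2\beta+1)}{24\,\beta(\beta+1)}.$$

**Case 2 (rapid variation).** Here $\psi(t)=c\exp\int^t\epsilon(u)\,du/u$, with $\epsilon\to0$ slowly varying. Equivalently, $\psi'\in RV(-1)$. Since $G'(t)=t\psi'(t)$, Karamata's theorem gives $\kappa\to\kappa_0=1$, and $S(\kappa_0)=1/12$.

**Example 1.** The Weibull density of shape $k>1$ falls under Case 1, with $S(\kappa_0)=(k-2)(2k-1)/(24k(k-1))$. The density $c\exp(-e^{x-1})$ on $\mathbb R_+$ falls under Case 2.

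**Remark 1.** The condition $q=o(1/g)$ is not always implied by the conditions on $q$ in [6]. It is needed at the present precision: in Cases 1 and 2, adding $c/g$ to $q$ adds $c+o(1)$ to $\Delta$.

## 3. A lower bound for the remainder

**Theorem 1.** *Under (H),*
$$\liminf_{t\to\infty}\Delta(t)\ \le\ S(\kappa_*)\ \le\ S(\kappa^*)\ \le\ \limsup_{t\to\infty}\Delta(t).\tag{3.1}$$
*In particular $\limsup|\Delta|\ge\limsup|S(\kappa)|$ and $\liminf\Delta\le1/12$.*

Thus the constant $1/12$ of Stirling's formula is the largest limit that $\Delta$ can have. In the setting of [6] the bound is reached in every geometric block.

**Corollary 1.** *In Cases 1 and 2, for every $\lambda>1$,*
$$\min_{T\le t\le\lambda T}|\Delta(t)-S(\kappa_0)|\longrightarrow0\qquad(T\to\infty).$$
*Hence $R-1$ is not $o(1/G)$, except possibly in Case 1 with $\beta=1$.*

Theorem 1 also contains a converse of Mercerian type.

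**Corollary 2.** *Assume (H), and let $\Delta$ have a finite limit $d$. Then $d\le1/12$. If $d<1/12$, Case 1 holds, with $\beta$ determined by $S(\beta/(\beta+1))=d$. If $d=1/12$, Case 2 holds.*

The constants in (3.1) are best possible.

**Theorem 2.** *Let $0<\alpha_1\le\alpha_2<\infty$ and $\alpha_1\le1$. There is a density satisfying (H), with $q=0$, for which $\kappa_*=\alpha_1$, $\kappa^*=\alpha_2$, and the two outer inequalities in (3.1) are equalities.*

**Remark 2.** For sufficiently regular $g$, the value $S(\kappa_0)$ can be computed from the classical second term of Laplace's expansion [7, Chapter 4], so the values themselves are not new. That expansion is unavailable under (H), where $g'''$ need not exist and $R$ need not tend to $1$. Sharpness of Laplace remainders has been shown on particular smooth examples, in statistical models [4] and in high dimension [9]. We know of no earlier bound valid for every $g$ satisfying (H).

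The proof touches $\kappa$ by smooth test functions. This adapts to a nonlinear operator the parabola technique that Bajšanski and Bojanić [1] used for the saturation of Bernstein polynomials.

Next we identify the smoothness needed for an error of order $1/G$.

**Theorem 3.** *Assume (H) and $\kappa\to\kappa_0>0$. Then $R(t)=1+O(1/G(t))$ if and only if*
$$\log\psi'(t)=\omega(t)+O(1/G(t))\tag{3.2}$$
*for some twice differentiable $\omega$ with $\omega'(t)=O(t^{-1})$ and $\omega''(t)=O(t^{-2})$.*

**Remark 3.** The full hypotheses of [6] on $g$ give $\psi''=O(\psi'/t)$ and $\psi'''=O(\psi'/t^2)$, so (3.2) holds with $\omega=\log\psi'$. Theorem 3 says that such control of a fourth derivative is also necessary, up to a perturbation $O(1/G)$ of $\log\psi'$.

Three derivatives are not enough. Take $\psi'(t)=t^{1/\beta-1}\exp(t^{-1/2}\sin\sqrt t)$. Then Case 1 holds and $\psi''=O(\psi'/t)$. The second difference of $\log\psi'$ with step $2\pi\sqrt t$ is not $O(1/t)$, so (3.2) fails and $\Delta$ is unbounded.

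It remains to examine the zero of $S$ at $\kappa=1/2$.

**Theorem 4.** *Assume (H) with $q=0$. For every $\nu>0$,*
$$\limsup_{t\to\infty}\,(\log G(t))^\nu|\Delta(t)|\ \ge\ \frac14\limsup_{x\to\infty}\,(\log g(x))^\nu\,\big|\kappa(x)-\tfrac12\big|,\tag{3.3}$$
*and the constant $1/4$ is best possible. If $\Delta=O((\log G)^{-\nu})$ for some $\nu>1$, then $g''$ has a finite positive limit. This conclusion fails for $\nu=1$.*

For tails that are this close to Gaussian, the remainder can vanish altogether.

**Theorem 5.** *Let $v_-:(-\infty,0)\to[1,2]$ be continuous and not constant. There is a log-concave density $e^{-g}$ on $\mathbb R$, satisfying (H), such that $g''=v_-$ on $(-\infty,0)$ and $R(t)=1$ for all large $t$. The function $g$ is not quadratic on any half-line $[x,\infty)$.*

Theorems 1, 2 and 4 rest on Lemmas 1 to 4. Theorem 3 uses Lemmas 1 and 5.

## 4. Appendix: Proofs

Let $R_0(t)$ be the ratio (1.1) with $\Phi(t)$ replaced by $\int_{x_0}^\infty e^{K(x,t)}dx$. The letters $c$ and $C$ denote positive constants.

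**Lemma 1.** *There is a bounded function $Q\ge0$ with $Q=o(1/g)$, vanishing for large $x$ if $q=0$, such that for $t>0$*
$$\int_{x_0}^\infty \frac{e^{K(x,t)}}{1+Q(x)}\,dx\le\Phi(t)\le\int_{x_0}^\infty e^{K(x,t)}(1+Q(x))\,dx .$$
*In particular $R\sim R_0$.*

*Proof.* Take $Q=e^{|q|}-1+e^{g(x_0+1)}\mathbf 1_{[x_0,x_0+1]}$, and use $\int_{-\infty}^{x_0}e^{tx}p(x)\,dx\le e^{tx_0}$. For fixed $X$, the share of $[x_0,X]$ in $\int_{x_0}^\infty e^K$ is $O(e^{-t})$, by comparison with $[X+1,X+2]$. Since $Q\to0$, this gives $R\sim R_0$. ∎

We now introduce local coordinates. Fix a base point $x_1$ with $g_1:=g(x_1)\ge2g(x_0)$, and put $t_1:=h(x_1)$ and $\kappa_1:=\kappa(x_1)$. Choose $a>0$ and set
$$b:=a/\kappa_1,\qquad N:=abg_1 .$$
Define $u,w,z$ by
$$x=x_1+bu\,g_1/t_1,\qquad g(x)=g_1(1+bw),\qquad h(x)=t_1e^{az}.$$
All three increase with $x$ and vanish at $x_1$. Write $z=\zeta(w)$. Then
$$\frac{dw}{du}=e^{az},\qquad \zeta'(w)=\frac{\kappa(x)}{\kappa_1(1+bw)}.\tag{4.1}$$
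Put $f(u):=(w-u)/a$, with $f=+\infty$ where $x<x_0$. This function is convex and $K(x_1,t_1)-K(x,t_1)=Nf(u)$. Hence
$$R_0(t_1)=\sqrt{\frac N{2\pi}}\int e^{-Nf(u)}\,du.\tag{4.2}$$

By convexity of $g$, the inequality $u\ge-1/(2b)$ implies $x\ge x_0$ and $g(x)\ge g_1/2$. On this range
$$Q(x)\le Q_1:=\sup\{Q(y):g(y)\ge g_1/2\}=o(1/g_1).$$
Also, $\zeta$ is defined at least for $w\ge-1/(2b)$.

Let $Z$ be continuous and increasing on an interval $I\ni0$, with $Z(0)=0$. We associate with it
$$U(w):=\int_0^we^{-aZ(s)}ds,\qquad F(u):=\frac{U^{-1}(u)-u}{a}\quad(u\in U(I)).$$

**Lemma 2.** *(i) If $\zeta$ is defined on $I$ and $|\zeta|\le|Z|$ there, then $f\le F$ at all points of $U(I)$ where $f$ is finite.*

*(ii) If $|\zeta|\ge|Z|$ at all points of $I$ where $\zeta$ is defined, then $f\ge F$ on $U(I)$.*

*Proof.* By (4.1), the increasing function $u\mapsto u+af(u)$ has inverse $U_\zeta(w)=\int_0^we^{-a\zeta}$. Both $\zeta(w)$ and $Z(w)$ have the sign of $w$. Let $u=U(w)$ with $f(u)<\infty$, so that $w=u+aF(u)$.

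In case (i) we have $U_\zeta(w)\ge u$ for either sign of $w$. Hence $w\ge u+af(u)$.

In case (ii), if $\zeta(w)$ is defined, then $U_\zeta(w)\le u$ and hence $w\le u+af(u)$. If it is not defined, then $w$ lies below all values of $u+af(u)$, and the same inequality holds. ∎

**Lemma 3.** *Let $a\le A$ and $N\ge1$. Let $Z$ be increasing and $C^4$ on $I=[-\frac14,\frac14]$, with $Z(0)=0$, $Z'(0)=1$, and first four derivatives bounded by $A$. Put*
$$J:=\tfrac1{24}\big(2a^2-aZ''(0)+5Z''(0)^2-3Z'''(0)\big).$$

*(i) If $b\le2$ and the hypothesis of Lemma 2(i) holds, then*
$$R(t_1)\ge1+J/N-C(N^{-3/2}+Q_1).$$

*(ii) If the hypothesis of Lemma 2(ii) holds, then*
$$R_0(t_1)\le1+J/N+C_AN^{-3/2}.$$
*If moreover $b\le2$, then $R(t_1)\le1+J/N+C(N^{-3/2}+Q_1)$.*

*Here $C_A$ depends only on $A$, and $C$ only on $A$ and $p$.*

*Proof.* We have $F(0)=F'(0)=0$ and $F''(U(w))=Z'(w)e^{2aZ(w)}$. So there is $\delta\in(0,\frac14]$, depending only on $A$, such that on $[-\delta,\delta]$ the function $F$ is defined, $F''\ge1/2$, and its first five derivatives are bounded in terms of $A$. Differentiating twice more gives
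$$F_3:=F'''(0)=Z''(0)+2a,\qquad F_4:=F^{(4)}(0)=Z'''(0)+7aZ''(0)+6a^2 .$$
Therefore $\frac5{24}F_3^2-\frac18F_4=J$.

For $|y|\le\delta\sqrt N$ let $\eta:=NF(y/\sqrt N)-y^2/2$. Then $\eta\ge-y^2/4$, $\eta=O(|y|^3/\sqrt N)$, and
$$\eta=\frac{F_3y^3}{6\sqrt N}+\frac{F_4y^4}{24N}+O\Big(\frac{|y|^5}{N^{3/2}}\Big),\qquad \Big|e^{-\eta}-1+\eta-\frac{\eta^2}2\Big|\le|\eta|^3e^{y^2/4}.$$
Integrating against the normal density gives
$$\sqrt{\frac N{2\pi}}\int_{-\delta}^{\delta}e^{-NF(u)}\,du=1+\frac JN+O(N^{-3/2}),$$
with a constant depending only on $A$.

If $b\le2$, then $f$ is finite and $Q\le Q_1$ for $|u|\le\delta$. Part (i) follows from (4.2) and Lemmas 1 and 2, on discarding $|u|>\delta$.

In part (ii) we have $f(\pm\delta)\ge\delta^2/4$. Convexity gives $f(u)\ge\delta|u|/4$ for $|u|\ge\delta$, so this range contributes $O(e^{-N\delta^2/4})$ to (4.2). Both bounds follow, since $Q$ is bounded. ∎

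From now on we also regard $\kappa$ as a function of $r:=\log g$, and write $r_1:=\log g_1$.

**Lemma 4.** *Let $k$ be $C^3$ on $[r_1-1,r_1+1]$, with $k(r_1)=\kappa_1$ and $k\ge1/A$. Suppose that $k$ and its first three derivatives are bounded by $A$. Put*
$$\varepsilon_1:=|k'(r_1)|+|k''(r_1)|+g_1^{-1/2}+g_1Q_1 .$$
*For large $r_1$ the following hold, with $C$ depending only on $A$ and $p$. If $\kappa\le k$ on this interval, then $\Delta(t_1)\ge S(\kappa_1)-C\varepsilon_1$. If $\kappa\ge k$ on it, then $\Delta(t_1)\le S(\kappa_1)+C\varepsilon_1$.*

*Proof.* Take $a=\kappa_1$, so that $b=1$ and $N=\kappa_1g_1$. Define $Z$ by $Z(0)=0$ and
$$Z'(w)=\frac{k(r_1+\log(1+w))}{\kappa_1(1+w)}.$$
By (4.1), $\kappa\le k$ implies $|\zeta|\le|Z|$, and $\kappa\ge k$ implies $|\zeta|\ge|Z|$. Further,
$$Z''(0)=-1+\frac{k'(r_1)}{\kappa_1},\qquad Z'''(0)=2+\frac{k''(r_1)-3k'(r_1)}{\kappa_1}.$$
Hence $g_1J/N=S(\kappa_1)+O(|k'(r_1)|+|k''(r_1)|)$, and Lemma 3 applies. ∎

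The last lemma compares the error in (1.1) with the error in the variance. Let $m_0(t)$ and $s_0^2(t)$ be the mean and variance of the density proportional to $e^{K(\cdot,t)}$ on $[x_0,\infty)$. For fixed $t$ put
$$\phi(y):=\frac{g''(\hat x+\hat\sigma y)}{g''(\hat x)}-1,\qquad t_y:=h(\hat x+\hat\sigma y)=t+\frac1{\hat\sigma}\int_0^y(1+\phi).\tag{4.3}$$
Let $\xi$ be standard normal, and let $P(s):=2\,\mathbb E(\xi-|s|)_+$, which is an even probability density.

**Lemma 5.** *Let $Y\ge2$. Suppose that $\phi$ is defined on $[-Y,Y]$ and satisfies $|\phi(y)|\le\min\{\frac12,A(1+|y|)/Y\}$ there. Replace $\phi$ by $0$ outside this interval. Then, with constants depending only on $A$,*
$$R_0(t_y)=1+\tfrac12(\phi-P*\phi)(y)+O\big((1+y^2)Y^{-2}\big)\qquad(|y|\le Y/2),\tag{4.4}$$
$$\Big|\frac{s_0^2(t)}{\psi'(t)}-1\Big|\le C\Big(\sup_{|y|\le Y/2}|R_0(t_y)-1|+Y^{-2}\Big).\tag{4.5}$$

*Proof.* Let $V_y(\tau):=\int_0^\tau(\tau-s)\phi(y+s)\,ds$. Then
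$$|V_y(\tau)|\le\tau^2\min\{\tfrac14,\ A(1+|y|+|\tau|)/Y\},$$
and
$$R_0(t_y)=\sqrt{\frac{1+\phi(y)}{2\pi}}\int_{|\tau|\le Y/2}e^{-\tau^2/2-V_y(\tau)}\,d\tau+O(e^{-cY^2}).$$
The tails are bounded by convexity, as in Lemma 3. Now use $|e^{-V_y}-1+V_y|\le V_y^2e^{\tau^2/4}$ and $\mathbb EV_y(\xi)=\frac12P*\phi(y)$. This gives (4.4).

The same expansion at $y=0$, with weights $\tau$ and $\tau^2$, gives
$$\frac{s_0^2}{\psi'}=1-\mathbb E\big[(\xi^2-1)V_0(\xi)\big]+O(Y^{-2})=1-\mathbb E\phi(\xi)+O(Y^{-2}).\tag{4.6}$$
The second equality follows from two integrations by parts.

The Fourier transform of $P$ is $\hat P(\lambda)=2(1-e^{-\lambda^2/2})/\lambda^2$. The only real zero of $1-\hat P$ is a double zero at the origin. Hence
$$\frac{1-e^{-\lambda^2/2}}{1-\hat P(\lambda)}-1$$
is smooth, and it and all its derivatives are $O(\lambda^{-2})$ at infinity. It is therefore the Fourier transform of a bounded even function $\chi$ that decays faster than any power. Since $\phi(0)=0$, the resulting identity between finite measures gives
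$$-\mathbb E\phi(\xi)=(\phi-P*\phi)(0)+\int\chi(y)\,(\phi-P*\phi)(y)\,dy .$$
Use (4.4) for $|y|\le Y/2$, and $|\phi-P*\phi|\le1$ elsewhere. With (4.6), this proves (4.5). ∎

### Proof of Theorem 1

The last inequality in (3.1) is trivial if $\kappa^*=0$, and we know that $\kappa_*\le1$. Three situations remain. In each we use local coordinates at a sequence of base points $x_n\to\infty$, with corresponding values $g_n,t_n,\kappa_n,N_n$.

*Step 1: $0<\kappa^*<\infty$, or $\kappa_*>0$.* Suppose $0<\kappa^*<\infty$. Choose $r_n^0\to\infty$ with $\kappa(r_n^0)\to\kappa^*$, and define $\epsilon_n>0$ by
$$\epsilon_n^2:=\sup_{r\ge r_n^0-2}\kappa(r)-\kappa(r_n^0)+\frac1n\longrightarrow0 .$$
Let $r_n$ maximize $\kappa(r)-\epsilon_n(r-r_n^0)^2$ over $|r-r_n^0|\le2$. Then $(r_n-r_n^0)^2\le\epsilon_n$ and $\kappa_n=\kappa(r_n)\to\kappa^*$. For large $n$ the parabola
$$k(r)=\kappa_n+\epsilon_n\big((r-r_n^0)^2-(r_n-r_n^0)^2\big)$$
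lies above $\kappa$ on $[r_n-1,r_n+1]$ and touches it at $r_n$. Lemma 4 gives $\Delta(t_n)\ge S(\kappa^*)-o(1)$.

If $\kappa_*>0$, the same argument with parabolas from below gives $\liminf\Delta\le S(\kappa_*)$.

*Step 2: $\kappa^*=\infty$.* Choose $r_n^0\to\infty$ with $\kappa(r_n^0)\to\infty$. Let $r_n$ minimize $1/\kappa(r)+(r-r_n^0)^2$ over $|r-r_n^0|\le2$. Then $d_n:=r_n-r_n^0\to0$, $\kappa_n\to\infty$, and
$$\frac{\kappa_n}{\kappa(r_n+s)}\ge1-\kappa_ns(2d_n+s)\qquad(|s|\le1).$$
Take $a=1$, so that $b=1/\kappa_n$ and $N_n=g_n/\kappa_n$. Put $s=\log(1+bw)$. On any fixed bounded interval of $w$, and for large $n$, (4.1) gives
$$0<\zeta'(w)\le Z_n'(w):=\frac1{(1+bw)\big(1-\kappa_ns(2d_n+s)\big)},$$
where we set $Z_n(0)=0$. We have $s\to0$ and $\kappa_ns\to w$, locally uniformly with all derivatives. Hence $Z_n(w)\to w$ in the same sense. Pass to a subsequence along which $N_n\to N_\infty\in[0,\infty]$.

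If $N_\infty=\infty$, Lemma 3(i) applies with $J\to1/12$. It gives $\Delta(t_n)\ge\kappa_n(1/12-o(1))\to\infty$.

If $0<N_\infty<\infty$, Lemma 2(i) gives $\limsup_nf(u)\le-\log(1-u)-u$ for each $u<1$. By (4.2) and Fatou's lemma,
$$\liminf_nR_0(t_n)\ge\sqrt{\frac{N_\infty}{2\pi}}\int_{-\infty}^1(1-u)^{N_\infty}e^{N_\infty u}du=\frac{\Gamma(N_\infty+1)}{\sqrt{2\pi N_\infty}\,(N_\infty/e)^{N_\infty}}>1 .$$
The last step is Stirling's inequality, which holds for all positive arguments.

If $N_\infty=0$, note that $f(u)=w-u\le|u|$ for $-1/(2b)\le u\le0$. This range contains $[-1/N_n,0]$. Hence $R_0(t_n)\ge e^{-1}(2\pi N_n)^{-1/2}\to\infty$.

In the last two cases $R\sim R_0$ gives $\Delta(t_n)\to\infty$ as well.

*Step 3: $\kappa_*=0$.* Here we modify $\kappa$ so that $N$ stays large. Let $C_A$ be the constant of Lemma 3 for $A=100$, and fix $M\ge1$ with $C_AM^{-1/2}\le1/100$. Define a continuous function $\tilde\kappa>0$ by
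$$\frac g\kappa=\frac g{\tilde\kappa}+\frac M{\tilde\kappa^2}.\tag{4.7}$$
Then $\tilde\kappa\le\kappa+\sqrt{M\kappa/g}$, so $\liminf\tilde\kappa=0$.

Regard $\tilde\kappa$ as a function of $\rho:=\log h$, which ranges over a half-line because $h\to\infty$. Choose $\rho_n^0\to\infty$ with $\tilde\kappa(\rho_n^0)\to0$. Let $\rho_n$ minimize $\tilde\kappa(\rho)+(\rho-\rho_n^0)^2$ over $|\rho-\rho_n^0|\le2$. At this base point take $a=\tilde\kappa(\rho_n)$. Then $a\to0$ and $d_n:=\rho_n-\rho_n^0\to0$. By (4.7),
$$N_n=ag_n+M,\qquad b=\frac1{1-\mu},\qquad\text{where }\mu:=\frac M{N_n}\in(0,1).$$
For $|z|\le1$ and large $n$, minimality gives
$$\theta(z):=\frac a{\tilde\kappa(\rho_n+az)}\le\Theta_n(z):=\frac1{1-z(2d_n+az)}.$$
Here $\Theta_n(0)=1$, and $\Theta_n\to1$ with all derivatives.

We have $1-\mu+w=ag/N_n>0$. Therefore (4.1) and (4.7) give
$$\frac{dw}{dz}=\frac{g/\kappa}{g_n/\kappa_n}=\theta\,(1-\mu+w)+\mu\theta^2\le\Theta_n\,(1-\mu+w)+\mu\Theta_n^2 .$$
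Let $W_n$ solve the corresponding linear equation, with $W_n(0)=0$. Then $(w-W_n)\exp(-\int_0^z\Theta_n)$ is nonincreasing and vanishes at $0$. Hence $|w|\le|W_n|$ on $[-1,1]$.

Moreover $W_n'(0)=1$, and $W_n\to e^z-1$ with all derivatives, uniformly in $\mu$. So $Z_n:=W_n^{-1}$ tends to $\log(1+w)$ in $C^4[-\frac14,\frac14]$, and $|\zeta|\ge|Z_n|$ wherever $\zeta$ is defined on this interval. Lemma 3(ii) applies with $A=100$ and $J\to(5-6)/24=-1/24$. Since $N_n\ge M$, for large $n$ we get
$$R_0(t_n)\le1-\frac1{50N_n}.$$

If $N_n$ is bounded along a subsequence, then $R\sim R_0$ gives $\Delta(t_n)\to-\infty$ along it. Otherwise $N_n\to\infty$ and $b\to1$. The second bound of Lemma 3(ii) then gives
$$\Delta(t_n)\le-\frac{1-o(1)}{24\,ab}\longrightarrow-\infty .\qquad∎$$

### Proof of Corollaries 1 and 2

If $\kappa\to\kappa_0>0$, the sequence $r_n^0\to\infty$ in Step 1 is arbitrary. Given $T_n\to\infty$, take $r_n^0=\log G(\sqrt\lambda\,T_n)$. Since $r_n-r_n^0\to0$, (2.1) shows that $[T_n,\lambda T_n]$ contains a point where $\Delta\ge S(\kappa_0)-o(1)$ and a point where $\Delta\le S(\kappa_0)+o(1)$. Continuity of $\Delta$ gives Corollary 1.

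If $\Delta\to d$, then (3.1) forces $\kappa\to\kappa_0\in(0,1]$ with $S(\kappa_0)=d$. If $\kappa_0<1$, then $g/h\sim(1-\kappa_0)x$ by (2.1). Hence $xh'/h=\kappa\,xh/g\to\kappa_0/(1-\kappa_0)$, which is Case 1. If $\kappa_0=1$, then $\psi'\in RV(-1)$, which is Case 2. ∎

### Proof of Theorem 2

Let $k$ be smooth on $[r_0,\infty)$ and bounded between positive constants. Set
$$x(r):=\int_{r_0}^r\exp\Big(s-\int_{r_0}^sk\Big)ds,\qquad g(x(r)):=e^r .\tag{4.8}$$
Then $h=\exp\int_{r_0}^rk\to\infty$ and $\kappa=k$. If $x(r)\to\infty$, any density equal to $e^{-g}$ for large $x$ satisfies (H).

Take $r_0$ large and
$$k(r)=\alpha_1+(\alpha_2-\alpha_1)\sin^2(\log\log r)-\frac1{\log r}.$$
If $\log\log r\in\pi\mathbb N$, then
$$\int_{r_0}^r\sin^2(\log\log s)\,ds\le\int_{r_0}^r(\log\log r-\log\log s)^2ds=O\Big(\frac r{\log^2r}\Big).$$
Also $\int_{r_0}^rds/\log s\ge(r-r_0)/\log r$ and $\alpha_1\le1$. So the Lipschitz function $r-\int_{r_0}^rk$ tends to $+\infty$ along these points, and $x(r)\to\infty$.

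The derivatives of $k$ tend to $0$. Both parts of Lemma 4 apply with $k=\kappa$ and give $\Delta(t)=S(\kappa(\hat x))+o(1)$. ∎

### Proof of Theorem 3

We have $t\hat\sigma\asymp\sqrt G$ and $g''=\kappa h^2/g$. By (2.1) there is $c_0>0$ with the following property. For large $t$ and $|y|\le c_0\sqrt G$, we have $|\phi(y)|\le1/2$, and the values of $g$ and $h$ at $\hat x+\hat\sigma y$ are within a factor $2$ of their values at $\hat x$. On this range (4.3) gives
$$|\log(t_y/t)|\le C|y|/\sqrt G,\qquad \log(1+\phi(y))=\log\psi'(t)-\log\psi'(t_y).\tag{4.9}$$
By convexity, the range $|y|>c_0\sqrt G$ contributes $O(e^{-cG})$ to $R_0$. So Lemma 1 gives $R=R_0+o(1/G)$, and we may work with $R_0$. Also $\phi\to0$ locally uniformly, so dominated convergence gives $m_0-\psi=o(\hat\sigma)$.

*Step 1: sufficiency.* Assume (3.2) and take $Y=c_0\sqrt G$. By (4.9), $\phi(y)=O((1+|y|)/Y)$ for $|y|\le Y$. Hence $\hat\sigma(t_y-t)=y+O((1+y^2)/Y)$. Taylor's formula for $\omega$ now gives
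$$\phi(y)=-\frac{\omega'(t)}{\hat\sigma}\,y+O\Big(\frac{1+y^2}{Y^2}\Big)\qquad(|y|\le Y).$$
Since $P$ is even, (4.4) at $y=0$ gives $R_0(t)=1+O(1/G)$.

*Step 2: a conditional estimate.* Assume now that $R_0=1+O(1/G)$. Put
$$\omega(t):=2\log\int_{x_0}^\infty e^{K(x,t)}dx-2K(\hat x,t)-\log2\pi=\log\psi'(t)+2\log R_0(t).$$
Then $\omega$ is $C^2$ and satisfies the relation (3.2), with
$$\omega'=2(m_0-\psi),\qquad\omega''=2(s_0^2-\psi').$$
It remains to bound these derivatives. Let $L(t):=t\omega'(t)$, which is $o(\sqrt G)$.

Suppose that $1\le\Lambda=o(\sqrt{G(t)})$, and that $|L(t')|\le2\Lambda$ whenever $|\log(t'/t)|\le1/(2\Lambda)$. We claim that
$$|t^2\omega''(t)|\le C\Lambda^2.\tag{4.10}$$
Take $Y=c_1\sqrt G/\Lambda$, where the fixed constant $c_1\le c_0$ is so small that $|\log(t_y/t)|\le1/(2\Lambda)$ for $|y|\le Y$. By (4.9),
$$|\phi(y)|\le C\big(\Lambda|y|/\sqrt G+1/G\big)\le A(1+|y|)/Y,$$
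with $A$ independent of $t$ and $\Lambda$. Then (4.5) gives $|\omega''|\le C\psi'\Lambda^2/G$, which is (4.10).

*Step 3: $L$ is bounded.* Regard $L$ as a function of $\rho=\log t$, and suppose it is unbounded at infinity. We use the standard doubling argument for selecting points. Start at a large $\rho$ where $|L|$ is large. If $|L|$ exceeds $2|L(\rho)|$ at some point within distance $1/|L(\rho)|$, move there and repeat. The steps are summable and $L$ is continuous, so the process stops. This produces $\rho_n\to\infty$ with
$$\Lambda_n:=|L(\rho_n)|\to\infty,\qquad |L(\rho)|\le2\Lambda_n\ \text{ for }|\rho-\rho_n|\le1/\Lambda_n .$$

By (4.10), $|dL/d\rho|=|L+t^2\omega''|\le C\Lambda_n^2$ for $|\rho-\rho_n|\le1/(2\Lambda_n)$. So $|L|\ge\Lambda_n/2$ on an interval of length $c/\Lambda_n$ around $\rho_n$. Over this interval, whose length tends to $0$, $\omega$ changes by at least $c/2$. Since $e^\omega\sim\psi'$ is regularly varying, this contradicts the uniform convergence theorem [5, Theorem 1.5.2].

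Hence $\omega'=O(t^{-1})$. Applying (4.10) with a constant $\Lambda$ gives $\omega''=O(t^{-2})$. ∎

### Proof of Theorem 4

We may assume that the left side of (3.3) is finite. Then $\Delta\to0$, so $\kappa\to1/2$ by Theorem 1.

Let $0<B<\limsup r^\nu|\kappa(r)-\frac12|$. Choose $r_n^0\to\infty$ with $|\kappa(r_n^0)-\frac12|\ge B(r_n^0)^{-\nu}$ and with $\kappa(r_n^0)-\frac12$ of constant sign. We treat the positive sign; the other is symmetric.

Fix $\delta\in(0,1)$. The function $(\kappa(r)-\frac12)/\cosh(\delta(r-r_n^0))$ attains its maximum $c_n\ge B(r_n^0)^{-\nu}$ at some $r_n\ge\log g(x_0)$. Since $\kappa$ is bounded, $r_n-r_n^0=O(\log r_n^0)$, and so $r_n\sim r_n^0$. The function
$$k(r)=\tfrac12+c_n\cosh(\delta(r-r_n^0))$$
lies above $\kappa$ and touches it at $r_n$. At that point $|k'|$ and $|k''|$ are at most $\delta(\kappa_n-\frac12)$. For large $n$, Lemma 4 applies with $A=4$. Since $S'(1/2)=1/4$, it gives
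$$\Delta(t_n)\ge\big(\tfrac14-C\delta-o(1)\big)\big(\kappa_n-\tfrac12\big)-Ce^{-r_n/2}.$$
As $\kappa_n-\frac12\ge c_n$, the left side of (3.3) is at least $(\frac14-C\delta)B$. Letting $\delta\to0$ proves (3.3).

If $\Delta=O((\log G)^{-\nu})$ with $\nu>1$, then $\frac d{dr}\log(h^2/g)=2\kappa-1$ is integrable by (3.3). Hence $g''=\kappa h^2/g$ has a finite positive limit.

Finally, use (4.8) with $k=\frac12+r^{-\nu}$. Lemma 4 gives $\Delta\sim\frac14(\log G)^{-\nu}$, so equality holds in (3.3). For $\nu=1$ this example has $g''\asymp(\log g)^2\to\infty$. ∎

### Proof of Theorem 5

For measurable $v:\mathbb R\to[1,2]$ put
$$\mathcal Tv(x):=2\pi\left(\int_{\mathbb R}\exp\Big(-\int_x^y(y-s)v(s)\,ds\Big)dy\right)^{-2}.$$
The operator $\mathcal T$ preserves order and fixes constants. So $\mathcal Tv$ takes values in $[1,2]$. It is continuous by dominated convergence.

On $(-\infty,0)$ let $v_n=v_-$ for all $n$. On $[0,\infty)$ let $v_0=1$ and $v_{n+1}=\mathcal Tv_n$. Then $v_1\ge v_0$, so $v_n$ increases to a limit $v$. By dominated convergence $v=\mathcal Tv$ on $[0,\infty)$, and in particular $v$ is continuous there.

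Let $g$ be a second primitive of $v$, normalized so that $e^{-g}$ is a density. Then (H) holds with $q=0$, and
$$R(h(x))=\sqrt{v(x)/\mathcal Tv(x)}=1\qquad(x>0).$$

Suppose that $g$ agreed with a quadratic polynomial $g_2$ on a half-line $[x,\infty)$. Since $R=1$, we would have $\Phi(t)=\int e^{ty-g_2(y)}dy$ for all large $t$. Uniqueness of Laplace transforms would give $g=g_2$ on $\mathbb R$. This is impossible, because $v_-$ is not constant. ∎
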